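# A Short Proof of the $L^2$-Error Estimate for the State in Elliptic Optimization Problems with Finitely Many Pointwise Inequality State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic control problem for Poisson's equation on a convex domain in dimension $d=2,3$. The state is subject to inequality constraints at $N$ points of a fixed interior subdomain and is discretized by linear elements on quasi-uniform meshes. Neitzel and Wollner bounded the errors in the state and the multipliers by $h^{4-d}(1+|\ln h|)^{7-2d}$ times a constant associated with a dual optimization problem. We obtain their estimate, with the same dependence on the constraint points, from one energy inequality. Neither the solution of a dual optimization problem nor an error estimate for the control is needed. The finite element estimate behind the inequality is proved from textbook $L^2$-theory. For $d=3$, the argument also removes the logarithmic factor.

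## 1. Introduction

This paper deals with the finite element error in the optimal state of the problem

$$
(\mathbb P)\qquad \min\ J(q,u)=\tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2
\quad\text{s.t.}\quad
\begin{cases}-\Delta u=q\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega,\\ u^-\le u\le u^+\ \text{ in }\overline\Omega,\end{cases}
$$

and, primarily, of its variant $(\mathbb P^N)$ in which the bounds are imposed at $N$ points only.

For problems of type $(\mathbb P)$, Deckelnick and Hinze [3] and Meyer [9] showed that the controls converge with order $h^{2-d/2-\varepsilon}$. Casas, Mateos and Vexler [2] obtained $h|\ln h|$ under further assumptions on the data. The states inherit these rates but may converge faster. For finitely many equality constraints, Leykekhman, Meidner and Vexler [7] proved such faster convergence by a duality argument for the whole optimality system.

Neitzel and Wollner extended that argument to inequality constraints whose number and position may change with the mesh. Their main result [11, Theorem 19] reads

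$$
\|\bar u_N-\bar u_h\|+\theta|\bar\mu_N^+-\bar\mu_h^+|_{\mathcal M}+\theta|\bar\mu_N^--\bar\mu_h^-|_{\mathcal M}
\le C\,\widetilde C_\tau\,h^{4-d}(1+|\ln h|)^{7-2d}. \tag{1.1}
$$

Here $\theta\ge0$ is arbitrary, $C$ is independent of $\theta$, $N$ and $h$, and $\widetilde C_\tau$ is the explicit constant recalled in (5.3). Their proof, the only one known to us, uses the optimality system of a second state-constrained problem, control error estimates for both problems, several estimates imported from [7], and an error representation with eight terms.

We give a direct proof. Let $S=(-\Delta)^{-1}$, let $e$ be the error in the state, and let $\nu$ be the error in the multiplier. Subtracting the optimality systems gives

$$
\|e\|^2+\|S\nu\|^2\le C\varepsilon_h\big(\|e\|+|\nu|_{\mathcal M}\big),\qquad \varepsilon_h=h^{4-d}(1+|\ln h|)^{9-3d}.
$$

If the bracket is merely bounded by a constant, one obtains the familiar rate $\varepsilon_h^{1/2}$. However, testing $\nu$ with a smooth function of matching signs bounds $|\nu|_{\mathcal M}$ by a multiple of $\|S\nu\|$. One factor of the error then cancels, and the rate $\varepsilon_h$ follows.

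Several ingredients come from earlier work. Subtracting optimality systems and exploiting the sign of the multiplier terms is the usual route to control estimates, cf. [3]. The sign sets of $\nu$, and the bump functions used to bound the constant, are taken from [11]. Our Lemma 5 is a symmetric counterpart of [7, Corollary 1], which is quoted as Lemma 12 in [11]. We prove it by a simple case of the weighted-norm technique of Natterer [10] and Nitsche [12], with a regularized Green's function as in [1, Chapter 8]. A weighted Hardy inequality, a discrete Sobolev inequality and a weighted error estimate are also combined by Leykekhman and Vexler [8], for controls supported on a curve.

Sections 2 and 3 describe the continuous and discrete problems and list the standard facts that we use. Section 4 contains the finite element estimates. The main result, Theorem 6, is proved in Section 5. Section 6 recovers the two applications given in [11].

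## 2. The Problem $(\mathbb P^N)$ and its Properties

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex domain that is smooth or polygonal (polyhedral), and fix a subdomain $\Omega_0\Subset\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, $\|\cdot\|_A$ for the norm of $L^2(A)$, and $V=H_0^1(\Omega)$. The data are $\alpha>0$, $u^d\in L^2(\Omega)$ and $u^\pm\in C(\overline\Omega)$, with $u^-<u^+$ in $\overline\Omega$ and $u^-<0<u^+$ on $\partial\Omega$.

The solution operator $S\colon L^2(\Omega)\to V$ of Poisson's problem is self-adjoint in $L^2(\Omega)$. By [5, Theorem 3.2.1.2] and [4, Section 6.3.1],

$$
\|Sf\|_{H^2(\Omega)}\le C\|f\|,\qquad \|Sf\|_{H^3(\Omega')}\le C(\Omega')\|f\|_{H^1(\Omega)}\quad\text{for }\Omega'\Subset\Omega. \tag{2.1}
$$

In particular, $S$ maps $L^2(\Omega)$ continuously into $C(\overline\Omega)$. For distinct points $x_1,\dots,x_N\in\Omega_0$, which may depend on the mesh and need not be vertices, we consider

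$$
(\mathbb P^N)\qquad \min_{q\in L^2(\Omega)} J(q,Sq)\quad\text{s.t.}\quad u^-(x_i)\le (Sq)(x_i)\le u^+(x_i),\quad i=1,\dots,N.
$$

There are $\hat u\in C_0^\infty(\Omega)$ and $\gamma>0$ with $u^-+2\gamma\le\hat u\le u^+-2\gamma$ in $\overline\Omega$. To construct $\hat u$, cut off $(u^++u^-)/2$ within a boundary layer where $u^-<0<u^+$, and mollify. Thus $\hat q=-\Delta\hat u$ is a Slater point for every choice of the $x_i$. By strict convexity and coercivity, $(\mathbb P^N)$ has a unique solution $\bar q_N$, with state $\bar u_N=S\bar q_N$.

Let $\mathcal M$ be the space of measures $\mu=\sum_i\mu_i\delta_{x_i}$, with norm $|\mu|_{\mathcal M}=\sum_i|\mu_i|$. For $m=f+\mu\in L^2(\Omega)\oplus\mathcal M$ and $v\in C(\overline\Omega)$, put

$$
\|m\|_*=\|f\|+|\mu|_{\mathcal M},\qquad \langle m,v\rangle=(f,v)+\sum_i\mu_iv(x_i).
$$

We define $Sm\in L^2(\Omega)$ by transposition, that is, $(Sm,\varphi)=\langle m,S\varphi\rangle$ for all $\varphi\in L^2(\Omega)$.

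The Lagrange multiplier rule for finitely many affine constraints provides $\bar\mu_N\in\mathcal M$ such that

$$
\alpha\bar q_N=Sm_N,\qquad m_N:=u^d-\bar u_N-\bar\mu_N, \tag{2.2}
$$

and $\bar u_N(x_i)=u^\pm(x_i)$ whenever $\pm\bar\mu_{N,i}>0$. Since the two bounds cannot be active at the same point, their multipliers $\bar\mu_N^\pm$ are the positive and negative parts of $\bar\mu_N$. For $t\ge0$, complementarity gives

$$
\langle\bar\mu_N,\bar u_N-v\rangle\ge t\,|\bar\mu_N|_{\mathcal M}\qquad\text{if }\ u^-+t\le v\le u^+-t\ \text{ at all }x_i. \tag{2.3}
$$

## 3. The Discrete Problem $(\mathbb P_h)$ and its Properties

Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform family of simplicial meshes of size $h$, and let $\Omega_h$ be the union of the closed elements. In the polygonal case, $\omega:=\Omega\setminus\Omega_h$ is empty, and all terms involving $\omega$ below can be ignored. In the smooth case, the boundary vertices lie on $\partial\Omega$ as usual, and $\omega$ lies within distance $Ch^2$ of $\partial\Omega$. The space $V_h\subset V$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega_h$, extended by zero. Nodal interpolation is denoted by $I_h$.

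**Remark 1.** The text of [11] names only conformity and shape regularity. Quasi-uniformity enters there through the pointwise estimates imported from [7]. We state it explicitly and make no claim for more general meshes.

Throughout, $h\le h_0\le1$, where $h_0$ is so small that $\Omega_h$ contains a fixed neighborhood of $\overline\Omega_0$. The positive constants $h_0$, $c$ and $C$ depend only on $\Omega$, $\Omega_0$, $\alpha$, $u^d$, $u^\pm$ and the mesh constants. They never depend on $N$ or on the points $x_i$.

For $m\in L^2(\Omega)\oplus\mathcal M$, define $S_hm\in V_h$ by

$$
(\nabla S_hm,\nabla\varphi_h)=\langle m,\varphi_h\rangle\qquad\forall\varphi_h\in V_h.
$$

Then $(S_hm,\varphi)=\langle m,S_h\varphi\rangle$ for $\varphi\in L^2(\Omega)$. We set $E=S-S_h$.

Besides (2.1), we use the following standard facts, cf. [1, Chapters 4 and 5]. For $K\in\mathcal T_h$ and $v\in H^2(K)$, interpolation and the scaled Sobolev embedding give

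$$
\|\nabla(v-I_hv)\|_K\le Ch\|\nabla^2v\|_K,\qquad
\|v\|_{L^\infty(K)}\le Ch^{-d/2}\big(\|v\|_K+h^2\|\nabla^2v\|_K\big). \tag{3.1}
$$

The trace inequality, integrated over surfaces parallel to $\partial\Omega$, gives

$$
\|v\|_\omega\le Ch\|v\|_{H^1(\Omega)}\qquad\forall v\in H^1(\Omega). \tag{3.2}
$$

Finally, for $f\in L^2(\Omega)$,

$$
\|Ef\|+h\|\nabla Ef\|\le Ch^2\|f\|,\qquad \|Ef\|_{L^\infty(\Omega_h)}\le Ch^{2-d/2}\|f\|. \tag{3.3}
$$

The first estimate is that of Céa and Aubin–Nitsche. The second follows from it by (3.1) and (2.1).

With the variational discretization of [6], the discrete problem is

$$
(\mathbb P_h)\qquad \min_{q\in L^2(\Omega)} J(q,S_hq)\quad\text{s.t.}\quad u^-(x_i)\le (S_hq)(x_i)\le u^+(x_i),\quad i=1,\dots,N.
$$

By (3.3), after decreasing $h_0$, the function $\hat u_h=S_h\hat q$ satisfies $u^-+\gamma\le\hat u_h\le u^+-\gamma$ in $\Omega_h$. Hence $(\mathbb P_h)$ has a unique solution $\bar q_h$, with state $\bar u_h=S_h\bar q_h$. There is a multiplier $\bar\mu_h=\bar\mu_h^+-\bar\mu_h^-\in\mathcal M$ such that

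$$
\alpha\bar q_h=S_hm_h,\qquad m_h:=u^d-\bar u_h-\bar\mu_h. \tag{3.4}
$$

Complementarity, and therefore (2.3), holds for $(\bar\mu_h,\bar u_h)$ as well. If the multiplier is not unique, any choice may be used.

**Lemma 2.** *We have $\|\bar q_h\|+\|m_h\|_*\le C$.*

*Proof.* Convexity of $J$, (3.4) and the discrete form of (2.3) yield

$$
\begin{aligned}
J(\hat q,\hat u_h)-J(\bar q_h,\bar u_h)&\ge\alpha(\bar q_h,\hat q-\bar q_h)+(\bar u_h-u^d,\hat u_h-\bar u_h)\\
&=\langle\bar\mu_h,\bar u_h-\hat u_h\rangle\ge\gamma|\bar\mu_h|_{\mathcal M}.
\end{aligned}
$$

Since $J(\hat q,\hat u_h)\le C$, this bounds $\|\bar q_h\|$, $\|\bar u_h-u^d\|$ and $|\bar\mu_h|_{\mathcal M}$. $\square$

## 4. Auxiliary Results

This section concerns Poisson's equation only. Put

$$
\Lambda=(1+|\ln h|)^{3-d},\qquad \varepsilon_h=\Lambda^3h^{4-d}.
$$

Given $y\in\Omega_0$, let $K_y$ be an element containing $y$, and let $\sigma(x)=(|x-y|^2+h^2)^{1/2}$. Then $\sigma\ge h$ and $|\nabla\sigma|\le1$. Consequently, $\sigma$ varies by at most a factor of $2$ on each element, and $\sigma\le2h$ on $K_y$.

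We start with a known form of Hardy's inequality.

**Lemma 3.** *For $y\in\Omega_0$ and $v\in V$, we have $\|\sigma^{-1}v\|\le C\Lambda\|\nabla v\|$.*

*Proof.* Let $s=(1+|\ln h|)^{-1}$, so that $c\le\sigma^s\le C$ in $\Omega$. The field $F=\sigma^{s-2}(x-y)$ satisfies $|F|\le C\sigma^{-1}$ and

$$
\operatorname{div}F\ge(d-2+s)\sigma^{s-2}\ge c\Lambda^{-1}\sigma^{-2}.
$$

Therefore

$$
c\Lambda^{-1}\|\sigma^{-1}v\|^2\le\int_\Omega v^2\operatorname{div}F=-2\int_\Omega vF\cdot\nabla v\le C\|\sigma^{-1}v\|\,\|\nabla v\|.\qquad\square
$$

**Lemma 4.** *For $y\in\Omega_0$ and $f\in V$, we have $|(Ef)(y)|\le C\Lambda^2h^{3-d/2}\|\nabla f\|$.*

*Proof.* Let $\psi\in L^2(\Omega)$ be supported in $K_y$ with $\|\psi\|=1$, and put $g=S\psi$ and $r=E\psi$. Suppose that $v\in V\cap C(\overline\Omega)$ is elementwise in $H^2$. By Galerkin orthogonality, $(\nabla r,\nabla v)=(\nabla r,\nabla(v-I_hv))$. Thus (3.1) gives

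$$
|(\nabla r,\nabla v)|\le C\|\sigma\nabla r\|\,B(v),\qquad
B(v):=h\|\sigma^{-1}\nabla^2v\|_{\Omega_h}+\|\sigma^{-1}\nabla v\|_\omega, \tag{4.1}
$$

where $\nabla^2$ is taken elementwise. After bounding $g$, we apply (4.1) twice.

*Step 1: bounds for $g$.* Since $\|\nabla g\|^2=(\psi,g)\le2h\|\sigma^{-1}g\|$, Lemma 3 shows that $\|\nabla g\|\le C\Lambda h$. Let $\phi$ be a component of $x-y$ or the constant $h$. Then $-\Delta(\phi g)=\phi\psi-2\nabla\phi\cdot\nabla g$, so (2.1) gives $\|\phi\nabla^2g\|\le C(h+\|\nabla g\|)$. The squares of these $d+1$ functions $\phi$ add up to $\sigma^2$. Using also (3.2) for $\sigma\nabla g$, we obtain

$$
\|\sigma\nabla^2g\|\le C\Lambda h,\qquad \|\sigma\nabla g\|_\omega\le C\Lambda h^2. \tag{4.2}
$$

*Step 2: the choice $v=\sigma^2r$.* We have $\nabla^2r=\nabla^2g$ on each element and $r=g$ on $\omega$. The product rule, $\sigma\ge h$, (4.2) and (3.3) give

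$$
B(\sigma^2r)\le C\big(h\|\sigma\nabla^2g\|+h\|\nabla r\|+\|r\|+\|\sigma\nabla g\|_\omega\big)\le C\Lambda h^2.
$$

Since $\|\sigma\nabla r\|^2\le(\nabla r,\nabla(\sigma^2r))+2\|\sigma\nabla r\|\,\|r\|$, it follows from (4.1) and (3.3) that

$$
\|\sigma\nabla r\|\le C\Lambda h^2. \tag{4.3}
$$

*Step 3: the choice $v=w:=Sf$.* Fix $\eta\in C_0^\infty(\Omega)$ equal to $1$ near $\overline\Omega_0$. Then $\sigma\ge c$ on $\omega$ and wherever $\eta\ne1$. Apply Lemma 3 to the entries of $\eta\nabla^2w$. With (2.1), (3.2) and Poincaré's inequality, this gives

$$
\|\sigma^{-1}\nabla^2w\|\le C\Lambda\|\nabla f\|,\qquad B(w)\le C\Lambda h\|\nabla f\|.
$$

Now $(Ef,\psi)=(f,r)=(\nabla w,\nabla r)$. We use (4.1) and (4.3) and take the supremum over $\psi$ to find

$$
\|Ef\|_{K_y}\le C\Lambda^2h^3\|\nabla f\|.
$$

Moreover,

$$
\|\nabla^2Ef\|_{K_y}=\|\nabla^2w\|_{K_y}\le2h\|\sigma^{-1}\nabla^2w\|\le C\Lambda h\|\nabla f\|.
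$$

The second inequality in (3.1) finishes the proof. $\square$

**Lemma 5.** *For all $m,n\in L^2(\Omega)\oplus\mathcal M$,*

$$
|(Sm,Sn)-(S_hm,S_hn)|\le C\varepsilon_h\|m\|_*\|n\|_*.
$$

*Proof.* We have

$$
(Sm,Sn)-(S_hm,S_hn)=(Em,En)+\langle m,ES_hn\rangle+\langle n,ES_hm\rangle.
$$

Transposing (3.3) gives $\|Em\|\le Ch^{2-d/2}\|m\|_*$, which settles the first term.

For $v_h\in V_h$ and $y\in\Omega_0$, (3.1) and Lemma 3 give

$$
|v_h(y)|\le Ch^{1-d/2}\|\sigma^{-1}v_h\|\le C\Lambda h^{1-d/2}\|\nabla v_h\|.
$$

Inserting this and Poincaré's inequality into $\|\nabla S_hn\|^2=\langle n,S_hn\rangle$ shows that $\|\nabla S_hn\|\le C\Lambda h^{1-d/2}\|n\|_*$. Now apply Lemma 4 to the measure part of $m$, and (3.3) with $h^2\le h^{3-d/2}$ to its $L^2$-part:

$$
|\langle m,ES_hn\rangle|\le C\Lambda^2h^{3-d/2}\|m\|_*\|\nabla S_hn\|\le C\varepsilon_h\|m\|_*\|n\|_*.
$$

The third term is bounded by exchanging $m$ and $n$. $\square$

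## 5. The Error between $(\mathbb P^N)$ and $(\mathbb P_h)$

### 5.1. The Constant

Let $\nu=\bar\mu_h-\bar\mu_N$ and $\mathcal D^\pm=\{i:\pm\nu_i>0\}$. The positive part of a real number is a nondecreasing function of it, and the negative part is nonincreasing. Hence the two summands in

$$
\nu_i=(\bar\mu_h^+-\bar\mu_N^+)_i+(\bar\mu_N^--\bar\mu_h^-)_i
$$

never have opposite signs. It follows that $\mathcal D^\pm$ are the sets with the same names in [11, Section 6.1], and that

$$
|\nu|_{\mathcal M}=|\bar\mu_N^+-\bar\mu_h^+|_{\mathcal M}+|\bar\mu_N^--\bar\mu_h^-|_{\mathcal M}. \tag{5.1}
$$

For $t\ge0$, define

$$
Q_t=\{q\in L^2(\Omega):\ (Sq)(x_i)\le-t\ \text{ for }i\in\mathcal D^+,\quad (Sq)(x_i)\ge t\ \text{ for }i\in\mathcal D^-\}.
$$

These sets are nonempty because the $x_i$ are distinct interior points. Put

$$
\kappa=\inf_{q\in Q_1}\|q\|.
$$

Every $q\in Q_1$ satisfies $|\nu|_{\mathcal M}\le-\langle\nu,Sq\rangle=-(S\nu,q)$, and therefore

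$$
|\nu|_{\mathcal M}\le\kappa\|S\nu\|. \tag{5.2}
$$

The feasible set of the dual problem in [11] is $Q_\theta$. The constant in (1.1) is formed from a feasible point $q_0^\theta\in Q_\theta$ and a Slater point $q_\tau^\theta\in Q_{\theta+\tau}$, where $\tau>0$. Up to a generic factor, it is

$$
\widetilde C_\tau=\big(1+\|q_0^\theta\|\big)\max\Big\{1,\ \frac{1+\|q_0^\theta\|+\|q_\tau^\theta\|}{\tau}\Big\}. \tag{5.3}
$$

This is the definition in [11, Lemma 16], where the dual target has norm one. The maximum expresses the convention $\widetilde C_0\le\widetilde C_\tau$ adopted there.

### 5.2. The Main Result

**Theorem 6.** *Under the assumptions of Sections 2 and 3, there are $C,h_0>0$, independent of $N$ and of the points $x_i\in\Omega_0$, such that for all $h\le h_0$*

$$
\|\bar u_N-\bar u_h\|\le C(1+\kappa)\,\varepsilon_h,\qquad
|\bar\mu_N-\bar\mu_h|_{\mathcal M}\le C\kappa(1+\kappa)\,\varepsilon_h. \tag{5.4}
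$$

*Here $\varepsilon_h=h^2(1+|\ln h|)^3$ for $d=2$ and $\varepsilon_h=h$ for $d=3$. Moreover, for all $\theta\ge0$, $\tau>0$, $q_0^\theta\in Q_\theta$ and $q_\tau^\theta\in Q_{\theta+\tau}$,*

$$
\|\bar u_N-\bar u_h\|+\theta|\bar\mu_N^+-\bar\mu_h^+|_{\mathcal M}+\theta|\bar\mu_N^--\bar\mu_h^-|_{\mathcal M}\le C\,\widetilde C_\tau\,\varepsilon_h. \tag{5.5}
$$

*In particular, (1.1) holds.*

*Proof.* Put $e=\bar u_N-\bar u_h$ and $n=m_N-m_h=\nu-e$. Both states satisfy the same constraints at the points $x_i$. Adding (2.3) and its discrete form, with $t=0$, thus gives $\langle\nu,e\rangle\le0$. By (2.2) and (3.4),

$$
-\alpha\|e\|^2\ge\alpha\langle n,e\rangle=(Sn,Sm_N)-(S_hn,S_hm_h).
$$

We insert $m_N=n+m_h$ and apply Lemmas 5 and 2:

$$
\alpha\|e\|^2+\|Sn\|^2\le(S_hn,S_hm_h)-(Sn,Sm_h)\le C\varepsilon_h\big(\|e\|+|\nu|_{\mathcal M}\big). \tag{5.6}
$$

Let $R=\|e\|+\|S\nu\|$. Since $S\nu=Sn+Se$ and $\|Se\|\le C\|e\|$, the left-hand side of (5.6) is at least $cR^2$. By (5.2), the right-hand side is at most $C\varepsilon_h(1+\kappa)R$. Hence

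$$
R\le C(1+\kappa)\varepsilon_h,
$$

and a second use of (5.2) proves (5.4).

By scaling, $t\kappa\le\|q\|$ for every $q\in Q_t$. Consequently,

$$
(1+\theta\kappa)(1+\kappa)\le\big(1+\|q_0^\theta\|\big)\Big(1+\frac{\|q_\tau^\theta\|}{\theta+\tau}\Big)\le2\widetilde C_\tau.
$$

Together with (5.4) and (5.1), this gives (5.5). $\square$

## 6. Implications of Theorem 6

Suppose that $|x_i-x_j|\ge\rho$ for all $i\in\mathcal D^+$ and $j\in\mathcal D^-$, where $0<\rho\le1$. Take the function on $\mathbb R^d$ that equals $-1$ within distance $\rho/2$ of $\{x_i:i\in\mathcal D^+\}$ and $1$ elsewhere. Mollify it with radius $\rho/4$ and multiply by the cutoff $\eta$ from Lemma 4. The negative Laplacian of the result belongs to $Q_1$, so

$$
\kappa\le C\rho^{-2}. \tag{6.1}
$$

This yields Theorems 20 and 21 of [11], without the logarithm when $d=3$. The assumptions on the domain, the data and the meshes remain in force.

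### 6.1. A Fixed Set of Constraints

**Corollary 7.** *If the points $x_1,\dots,x_N\in\Omega_0$ do not depend on $h$, then for $h\le h_0$*

$$
\|\bar u_N-\bar u_h\|+|\bar\mu_N-\bar\mu_h|_{\mathcal M}\le C'\varepsilon_h,
$$

*where $C'$ also depends on the smallest distance between the points.*

*Proof.* Combine (5.4) and (6.1). $\square$

### 6.2. Weakly Active Constraints

**Corollary 8.** *Suppose that the solution $(\bar q,\bar u)$ of $(\mathbb P)$ has vanishing multipliers, that is, it also solves the problem without state constraints. Let the constraints in $(\mathbb P_h)$ be imposed at all vertices. Then, for sufficiently small $h$,*

$$
\|\bar u-\bar u_h\|+|\bar\mu_h|_{\mathcal M}\le C\varepsilon_h.
$$

*Proof.* The proof of Lemma 2 requires only $x_i\in\Omega_h$. Thus $S\bar q_h$ is bounded in $H^2(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$. By (3.3), for all vertices $x,x'$,

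$$
|\bar u_h(x)-\bar u_h(x')|\le C\big(|x-x'|+h\big)^{1/2},\qquad
|\bar u_h(x)|\le C\big(\operatorname{dist}(x,\partial\Omega)+h\big)^{1/2}.
$$

The bounds $u^\pm$ are uniformly continuous, strictly separated, and nonzero on $\partial\Omega$. For small $h$, all active vertices therefore lie in a fixed subdomain $\Omega_0\Subset\Omega$. Likewise, vertices active at the upper bound keep a fixed distance $\rho>0$ from those active at the lower bound.

Discarding the inactive constraints outside $\Omega_0$ preserves the discrete optimality system and hence, by convexity, the discrete solution. For the remaining points, $(\mathbb P^N)$ has the state $\bar u_N=\bar u$ and the multiplier $\bar\mu_N=0$. Thus $\nu=\bar\mu_h$, and the vertices indexed by $\mathcal D^\pm$ are active at $u^\pm$. The assertion follows from (5.4) and (6.1). $\square$
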